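# Worst-Case Limits of Compact Lifted Relaxations and Projection Cuts for Low-Rank Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the compact lifted relaxation of Cory-Wright and Pauphilet can be improved on rank-constrained matrix completion with a fixed Frobenius regularization parameter $\gamma$. First, with all of their projection cuts imposed, the supremum of the relative gap over all dimensions, ranks and data is exactly $(\gamma/(\gamma+2))^2$. One singular value decomposition gives the same guarantee, and the extremal instances have a vanishing fraction of missing entries. Second, the relaxation overestimates the optimal gain over the zero matrix by a factor of at most $1+\gamma$. For every fixed rank, including rank one, no polynomial-size semidefinite relaxation with a data-independent feasible region achieves a smaller constant. Third, when the rank is proportional to the dimension, such relaxations need exponential size to reduce the worst-case relative excess of the optimum over the bound by more than a universal factor. The last two results build on a theorem of Pelleriti and Pokutta and need no complexity assumption.

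**Keywords:** Low-rank optimization; semidefinite programming; matrix completion; extended formulations

## 1. Introduction

This paper concerns the best possible guarantees for convex relaxations of the problem

$$z^\star=\min_{X\in\mathbb R^{n\times m}}\ f(X):=\frac1\gamma\|X\|_F^2+\sum_{(i,j)\in\Omega}(X_{ij}-A_{ij})^2\quad\text{s.t.}\quad \operatorname{rank}(X)\le k, \tag{1}$$

where $\gamma>0$, $\Omega$ is the set of observed entries, and $A\ne0$ vanishes outside $\Omega$.

Problem (1) is the main test case of Cory-Wright and Pauphilet (2026). They derive a compact lifted relaxation for rank-constrained quadratic problems and strengthen it with an infinite family of projection cuts. On their random $8\times8$ instances with 95% of the entries observed, the cuts close the gap for every tested $\gamma$. They give no worst-case analysis. We ask whether the cuts, or any other semidefinite constraints, improve the worst case.

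We judge a lower bound $z$ in two ways. The *relative gap* $1-z/z^\star$ is the measure behind their experiments. The *gain ratio* $(f(0)-z)/(f(0)-z^\star)$ is the approximation ratio for their general problem, whose objective has no constant term.

Three lines of earlier work are closest to ours. (i) Bertsimas et al. (2023a) introduce the matrix perspective relaxation, and Bertsimas et al. (2023b) show that McCormick disjunctions need exponentially many regions to improve it. (ii) Gillis and Glineur (2011) and Hardt et al. (2014) prove hardness results for matrix completion. These rest on complexity assumptions and do not give the dependence on $\gamma$. (iii) Following Lee et al. (2015), Kothari and Lin (2026) and Pelleriti and Pokutta (2026) prove nearly exponential and exponential lower bounds, respectively, for semidefinite relaxations of constraint satisfaction problems. Harrow et al. (2019) and Gharibian et al. (2026) treat separable quantum states, which form a rank-one problem, but their size bounds are superpolynomial only as the error tends to zero.

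**Main contributions:** One singular value decomposition (SVD) gives a bound $z$ with $z^\star/z\le 1+\gamma^2/(4+4\gamma)$ and gain ratio at most $1+\gamma$. We prove three converses for each fixed $\gamma$.

- With all projection cuts imposed, the worst-case ratio over all dimensions and ranks remains exactly $1+\gamma^2/(4+4\gamma)$. Equivalently, the worst-case relative gap is $(\gamma/(\gamma+2))^2$ (Theorem 1).
- For every fixed $k$, lowering the gain ratio $1+\gamma$ by any constant requires semidefinite relaxations of size $n^{\Omega(\log n/(\log\log n)^2)}$ (Theorem 2).
- For suitable $m,k=\Theta(n)$, a ratio below $1+c\gamma^2/(1+\gamma)$ requires size $e^{\Omega(n)}$, where $c>0$ is universal (Theorem 3).

The last two statements hold for infinitely many $n$ and for feasible regions that do not depend on the data.

**Structure:** Section 2 determines the worst-case gap of projection cuts. Section 3 treats arbitrary semidefinite relaxations. Three supporting proofs appear in the supplementary material.

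### 1.1. Notation

We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $[n]=\{1,\dots,n\}$. The map $\mathcal P$ sets the entries outside $\Omega$ to zero, and $\mathcal P^\perp X=X-\mathcal PX$. We let $\mathcal F_n^k=\{Y: 0\preceq Y\preceq I_n,\ \operatorname{tr}Y\le k\}$ and $\beta=\gamma/(1+\gamma)$, so that $\gamma-\beta=\beta\gamma$. In this notation,

$$f(X)=\|A\|^2-2\langle A,X\rangle+\frac1\beta\|\mathcal PX\|^2+\frac1\gamma\|\mathcal P^\perp X\|^2. \tag{2}$$

## 2. The Worst-Case Gap of Projection Cuts

Let $x=\operatorname{vec}(X^\top)$. Let $F(X,W)$ be the affine function obtained from (2) by replacing $xx^\top$ with a symmetric matrix $W$. For real matrices $E$ and $B$, let $\Theta_{E,B}(W)$ be the linear function of $W$ that equals $(EXB)^\top(EXB)$ when $W=xx^\top$. The compact lifted relaxation (Cory-Wright and Pauphilet 2026, Theorem 1) is

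$$z_{\rm lift}=\inf\ F(X,W)\quad\text{s.t.}\quad W\succeq xx^\top,\quad \begin{pmatrix}\Theta_{I,I}(W)&X^\top\\X&Y\end{pmatrix}\succeq0,\quad Y\in\mathcal F_n^k. \tag{3}$$

Their Theorem 2 associates with each $E\in\mathbb R^{p\times n}$ and $B\in\mathbb R^{m\times p'}$ the projection cut

$$\exists Z\in\mathcal F_p^k:\quad \begin{pmatrix}\Theta_{E,B}(W)&(EXB)^\top\\EXB&Z\end{pmatrix}\succeq0,\qquad EYE^\top\preceq\|E\|_2^2\,Z. \tag{4}$$

We let $z_{\rm cuts}$ be the value of (3) with (4) imposed for all $E$ and $B$ of all sizes.

Section 2.1 bounds the gap from above. Section 2.2 shows that the cuts also accept complex low-rank matrices. Section 2.3 constructs instances on which such matrices realize the whole gap.

### 2.1. A Guarantee From One Singular Value Decomposition

Let $A_k$ be a rank-$k$ truncated SVD of $A$, and let $\rho=\|A_k\|^2/\|A\|^2$. The following elementary estimate is our benchmark.

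**Proposition 1.** *Every instance of (1) satisfies*

$$\frac{\|A\|^2}{1+\gamma\rho}\le z_{\rm lift}\le z_{\rm cuts}\le z^\star\le(1-\beta\rho)\|A\|^2 .$$

*Hence each of these three lower bounds $z$ has $z^\star/z\le1+\beta\gamma/4$, relative gap at most $(\gamma/(\gamma+2))^2$, and gain ratio at most $1+\gamma$.*

**Remark 1.** The ratio $1+\beta\gamma/4=(2+\gamma)^2/(4+4\gamma)$ is the Kantorovich constant for the condition number $1+\gamma$. The proof below applies equally to the matrix perspective relaxation.

*Proof of Proposition 1.* Take a feasible point of (3), write $\Theta=\Theta_{I,I}(W)$, and let $t\in\mathbb R$. The constraint $W\succeq xx^\top$ gives $F\ge\frac1\gamma\operatorname{tr}\Theta+\|\mathcal PX-A\|^2$. Multiply the block constraint by $(I,\,-\gamma tA^\top)$ on the left and by its transpose on the right. Taking traces gives

$$\tfrac1\gamma\operatorname{tr}\Theta\ge2t\langle A,X\rangle-\gamma t^2\langle Y,AA^\top\rangle\ge2t\langle A,X\rangle-\gamma t^2\rho\|A\|^2 .$$

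We also have $\|\mathcal PX-A\|^2\ge2t\langle A,A-X\rangle-t^2\|A\|^2$. Adding the two inequalities with $t=1/(1+\gamma\rho)$ proves the first bound. The middle bounds hold because (3) and (4) are valid. The last follows from (2) at $X=\beta A_k$, since $1/\gamma\le1/\beta$.

Finally, $(1-\beta\rho)(1+\gamma\rho)=1+\beta\gamma\rho(1-\rho)$ and $1-1/(1+\gamma\rho)\le\gamma\rho=(1+\gamma)\beta\rho$. ∎

To bound $z^\star$ from below, we will exhibit for each low-rank $X$ a suitable matrix orthogonal to it.

**Lemma 1.** *If $\langle G,X\rangle=0$, then*

$$f(X)\ge\frac{\|A\|^2}{1+\gamma}+\frac{\beta\langle G,A\rangle^2}{\|G\|^2+\gamma\|\mathcal P^\perp G\|^2},$$

*where the last term is read as zero if $G=0$.*

*Proof of Lemma 1.* Completing the square in (2) gives

$$f(X)-\frac{\|A\|^2}{1+\gamma}=\frac1\beta\|\mathcal PX-\beta A\|^2+\frac1\gamma\|\mathcal P^\perp X\|^2 .$$

By Cauchy–Schwarz, $\beta^2\langle G,A\rangle^2=\langle G,\beta A-X\rangle^2$ is at most this quantity times $\beta\|\mathcal PG\|^2+\gamma\|\mathcal P^\perp G\|^2$. The latter equals $\beta(\|G\|^2+\gamma\|\mathcal P^\perp G\|^2)$. ∎

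### 2.2. Projection Cuts Accept Complex Matrices

**Proposition 2.** *If $X_c\in\mathbb C^{n\times m}$ has rank at most $k$, then $z_{\rm cuts}\le\frac1\gamma\|X_c\|^2+\|\mathcal PX_c-A\|^2$.*

*Proof of Proposition 2.* Write $X_c=X_1+\mathrm iX_2$, with vectorizations $x_1,x_2$. Let $Y_c$ be the Hermitian projector onto the range of $X_c$. Set

$$X=X_1,\qquad W=x_1x_1^\top+x_2x_2^\top,\qquad Y=\operatorname{Re}Y_c .$$

This point has the stated objective value and satisfies $W\succeq xx^\top$. Taking real parts preserves semidefinite inequalities between Hermitian matrices, so $Y\in\mathcal F_n^k$.

Fix real $E$ and $B$. Put $C=EX_cB$, and let $Z_c$ be the Hermitian projector onto the range of $EY_c$. Then $\operatorname{rank}Z_c\le k$ and $Z_cC=C$. Consequently,

$$\begin{pmatrix}C^*C&C^*\\C&Z_c\end{pmatrix}=(C,\ Z_c)^*(C,\ Z_c)\succeq0,\qquad EY_cE^\top=(EY_c)(EY_c)^*\preceq\|E\|_2^2Z_c .$$

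Since $\operatorname{Re}(C^*C)=\Theta_{E,B}(W)$, the real parts of these inequalities give (4) with $Z=\operatorname{Re}Z_c$. The case $E=I$, $B=I$ is the block constraint in (3). ∎

### 2.3. An Extremal Family of Instances

**Theorem 1.** *For each power of two $q\ge4$, there is an explicit instance $(\Omega,A)$ with $n=m=q^2(q+1)$, $k=q^2/2$, and a fraction $1/q$ of missing entries, such that for every fixed $\gamma>0$,*

$$\lim_{q\to\infty}\Big(1-\frac{z_{\rm cuts}}{z^\star}\Big)=\Big(\frac{\gamma}{\gamma+2}\Big)^2 .$$

*Thus, over all dimensions, ranks and data, this number is the supremum of the relative gap of (3), both with and without projection cuts.*

At $\gamma=100$, for example, the supremum exceeds 96%. The construction hides the imaginary part of a complex solution in the missing entries. The difficulty is to prevent real solutions from using those entries too. The next pattern achieves this. It is a version over $\mathbb F_q$ of the magic square of Mermin (1990) and Peres (1990).

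**Proposition 3.** *Let $q$ be a power of two, $d=q^2$ and $n=(q+1)d$. There are $U,V\in\mathbb R^{n\times d}$ with orthonormal columns, and a set $\Omega$ that omits a fraction $1/q$ of $[n]\times[n]$, such that*

$$\mathcal P(UV^\top)=0,\qquad\text{and}\qquad\|\mathcal P^\perp(UZV^\top)\|^2\le\tfrac2q\|Z\|^2\ \text{ whenever }\operatorname{tr}Z=0 .$$

*Proof of Proposition 3.* Let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character, and index the unit vectors of $\mathbb R^d$ by $y\in\mathbb F_q^2$. For $w=(g,h)\in\mathbb F_q^2\times\mathbb F_q^2$, define the signed permutation matrix $T_w$ by $T_we_y=\chi(h\cdot y)e_{y+g}$. These $d^2$ matrices form an orthogonal basis of $\mathbb R^{d\times d}$, and $T_0=I$. Direct calculation gives

$$T_w^\top=\chi(g\cdot h)T_w,\qquad T_wT_{w'}=\chi(\omega(w,w'))\,T_{w'}T_w,$$

where $\omega(w,w')=h\cdot g'+h'\cdot g$ is a nondegenerate bilinear form.

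For $a,b\in\mathbb F_q^2$, put

$$w(a,b)=\big((a_1b_1,\ a_1b_2),\ (a_2b_2,\ a_2b_1)\big).$$

This map is bilinear, is nonzero when $a,b\ne0$, and has values spanning $\mathbb F_q^4$. Because the characteristic is two, each $T_{w(a,b)}$ is symmetric, and two such matrices commute if they share $a$ or share $b$.

Now let $a$ and $b$ range over representatives of the $q+1$ lines through the origin of $\mathbb F_q^2$. Let the rows of $U_a$ be a common orthonormal eigenbasis of the matrices $T_{w(a,\cdot)}$. Define $V_b$ in the same way from $T_{w(\cdot,b)}$. Stack the $U_a$ and divide by $\sqrt{q+1}$ to obtain $U$, and obtain $V$ likewise. For a row $u$ of $U_a$ and a row $v$ of $V_b$, declare the entry $(u,v)$ missing if $u$ and $v$ have the same eigenvalue under $T_{\lambda w(a,b)}$ for every $\lambda\in\mathbb F_q$.

Fix $a,b$ and write $w=w(a,b)$. Let $\mathcal C_{ab}$ be the space of matrices fixed by all the maps $Z\mapsto T_{\lambda w}ZT_{\lambda w}$. Both orthogonal bases $\{uv^\top\}$ and $\{T_{w'}\}$ diagonalize these maps. Hence $\mathcal C_{ab}$ is spanned by the $uv^\top$ with $(u,v)$ missing, and also by the $T_{w'}$ with $\omega(w,w')=0$. Its dimension is $q^3$, so a fraction $1/q$ of the entries is missing. Moreover,

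$$\|\mathcal P^\perp(UZV^\top)\|^2=\frac1{(q+1)^2}\sum_{a,b}\|\operatorname{proj}_{\mathcal C_{ab}}Z\|^2 .$$

Since $I\in\mathcal C_{ab}$ for all $a,b$, we obtain $\mathcal P(UV^\top)=0$.

A traceless $Z$ is a combination of the $T_{w'}$ with $w'\ne0$. For such $w'$, the bilinear form $(a,b)\mapsto\omega(w(a,b),w')$ is nonzero. It vanishes identically in $b$ for at most one representative $a$, and at exactly one $b$ for each other $a$. Thus $T_{w'}$ lies in at most $2q+1\le\frac2q(q+1)^2$ of the spaces $\mathcal C_{ab}$, which proves the inequality. ∎

*Proof of Theorem 1.* Take $U,V,\Omega$ from Proposition 3, and set $\epsilon=2/q$, $k=d/2$,

$$J=\begin{pmatrix}0&I_k\\-I_k&0\end{pmatrix},\qquad A=\mathcal P(UJV^\top).$$

Since $J$ is traceless, $(1-\epsilon)d\le\|A\|^2\le d$.

Let $t=\gamma/(2+\gamma)$. The matrix $X_c=t\,U(J+\mathrm iI)V^\top$ has rank $k$ and satisfies $\mathcal PX_c=tA$. By Proposition 2,

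$$z_{\rm cuts}\le\Big(\frac{2t^2}\gamma+(1-t)^2\Big)d=\frac{2d}{2+\gamma}.$$

Next, let $X$ be real with rank at most $k$. Choose a real orthogonal projector $Q$ of rank $d/2$ with $XVQ=0$, and put $G=UJQV^\top$. Then $\langle G,X\rangle=0$ and $\|G\|^2=d/2$. Since $J$ is skew-symmetric and $Q$ is symmetric, $JQ$ is traceless. Therefore $\|\mathcal P^\perp G\|^2\le\epsilon d/2$, and

$$\langle G,A\rangle=\frac d2-\langle\mathcal P^\perp G,\mathcal P^\perp(UJV^\top)\rangle\ge(1-2\epsilon)\frac d2 .$$

Lemma 1 now gives

$$\frac{z^\star}d\ge\frac{1-\epsilon}{1+\gamma}+\frac{\beta(1-2\epsilon)^2}{2(1+\gamma\epsilon)}\ \longrightarrow\ \frac{2+\gamma}{2+2\gamma}.$$

Hence $\liminf z^\star/z_{\rm cuts}\ge(2+\gamma)^2/(4+4\gamma)$. Proposition 1 gives the reverse inequality. ∎

## 3. Lower Bounds for Arbitrary Semidefinite Relaxations

Theorem 1 leaves room for constraints that distinguish real from complex matrices, such as those derived from minors by Bertsimas et al. (2023b). We now allow arbitrary semidefinite constraints. Section 3.1 sets up the model, Section 3.2 treats fixed rank, and Section 3.3 treats growing rank.

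### 3.1. The Model and a Transfer Lemma

We use the formulation model of Braun et al. (2019). Fix $n,m,k,\gamma$. A *semidefinite relaxation of size $r$* consists of:

- a set $\mathcal K$ defined by a linear matrix inequality of order $r$ and any number of linear equations, in any number of variables;
- a point $p_X\in\mathcal K$ for each $X$ of rank at most $k$;
- an affine function $\ell$ for each instance $(\Omega,A)$, satisfying $\ell(p_X)=f(X)$ for all such $X$.

Its value is $z_{\mathcal K}=\inf_{\mathcal K}\ell$. Only $\ell$ depends on the instance. The model includes (3) with any fixed finite family of cuts, as well as moment relaxations of any order.

Our source of hardness is a system of parity equations. Given $M$ triples of variables, $b\in\{\pm1\}^M$ and $y\in\{\pm1\}^N$, let $\nu(b,y)$ be the fraction of triples $e$ with $\prod_{i\in e}y_i\ne b_e$.

**Fact 1** (Pelleriti and Pokutta 2026, Main Theorem 2 with $\Delta=1/3$). *There is a constant $L$ such that, for all large multiples $M$ of $L$, there are $M$ triples on $N=3M/L$ variables, with each variable in exactly $L$ triples, and a set $\mathcal B\subseteq\{\pm1\}^M$ with the following properties.*

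*(a) We have $\nu(b,y)\ge1/3$ for all $b\in\mathcal B$ and all $y$.*

*(b) For each $\eta\in(0,1/3]$ there is $c(\eta)>0$ such that the following holds for large $M$. Suppose that a set $\mathcal K$ of size $r$, points $p_y\in\mathcal K$ and affine functions $\ell_b$ satisfy $\ell_b(p_y)=\nu(b,y)$ and $\inf_{\mathcal K}\ell_b\ge\eta$ for all $b\in\mathcal B$ and all $y$. Then $r\ge e^{c(\eta)M}$.*

We fix these systems for the rest of the paper and take $M$ sufficiently large.

**Lemma 2.** *Suppose each $b\in\mathcal B$ gives an instance of (1) with objective $f_b$, and each $y$ gives a matrix $X_y$ of rank at most $k$. Suppose also that*

$$f_b(X_y)+\langle g_b,h_y\rangle=a_0+a_1\nu(b,y),$$

*where $a_1>0$ and $g_b,h_y\in\mathbb R_+^S$. If a relaxation has size $r<e^{c(\eta)M}-S$, then $z_{\mathcal K}<a_0+a_1\eta$ for some $b\in\mathcal B$.*

*Proof of Lemma 2.* Suppose not, and let $\ell_b$ be the affine objective for instance $b$. The set $\mathcal K\times\mathbb R^S_+$ has size $r+S$. Together with the points $(p_{X_y},h_y)$ and the functions $(p,h)\mapsto(\ell_b(p)+\langle g_b,h\rangle-a_0)/a_1$, it contradicts Fact 1(b). ∎

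### 3.2. The Exact Threshold at Fixed Rank

**Theorem 2.** *Fix $k\ge1$, $\gamma>0$ and $\epsilon>0$. There is $c>0$ such that, for infinitely many $n=m$, every semidefinite relaxation of size at most $n^{c\log n/(\log\log n)^2}$ has gain ratio at least $1+\gamma-\epsilon$ on some instance.*

By Proposition 1, relaxation (3) therefore has the best dimension-independent gain ratio among all relaxations of polynomial size.

The proof needs a subspace whose vectors put little weight on the missing entries. Let $\mathcal I=([M]\times\{\pm1\}^3)^t$. An element $\alpha\in\mathcal I$ is a list of $t$ triples, each with an assignment to its three variables. Let $v_b(\alpha)$ count the positions whose assignment violates its equation. Given $\theta>0$, let $\mathcal G_b$ consist of the pairs $(\alpha,\alpha')$ such that $v_b(\alpha)\le\theta t$ and no position of $\alpha$ disagrees with a position of $\alpha'$ on a shared variable.

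In $\mathbb R^{[M]\times\{\pm1\}^3}$, let $\mathcal L_0$ be the constant vectors. Let $\mathcal L_1$ be the vectors $u$ with $\sum_\sigma u(e,\sigma)=0$ for every $e$. For $S\subseteq[t]$, let $\mathcal L^S$ be the tensor product with factor $\mathcal L_0$ at the positions in $S$ and $\mathcal L_1$ elsewhere. Define

$$\mathcal L=\bigoplus_{|S|\ge t/16}\mathcal L^S\subseteq\mathbb R^{\mathcal I}.$$

This subspace comes from the uniformity test of Chen and Drucker (2010). The next estimate, proved in Section EC.1, adapts its analysis by Natarajan and Zhang (2023) and the birthday repetition of Aaronson et al. (2014).

**Proposition 4.** *For each $\delta\in(0,1)$, there are a constant $\theta\in(0,1/3]$ and a length $t=\Theta(\sqrt M)$ such that, for all $b\in\mathcal B$ and $u,u'\in\mathcal L$,*

$$\sum_{(\alpha,\alpha')\in\mathcal G_b}u(\alpha)^2u'(\alpha')^2\le\delta\|u\|^2\|u'\|^2 .$$

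*Proof of Theorem 2.* Fix a small $\delta$, take $\theta$ and $t$ from Proposition 4, and let $h=\lceil1/\delta\rceil$. Let $P$ be the orthogonal projector onto $\mathcal L$. Index rows and columns by $[kh]\times\mathcal I$, and set $A=I_{kh}\otimes P$. In instance $b$, the entry $((j,\alpha),(j',\alpha'))$ is missing when $j\ne j'$ and $(\alpha,\alpha')\in\mathcal G_b$. The matrix $A$ vanishes on these entries.

First, we bound the true gain. Let $\operatorname{rank}X\le k$, and let $G$ be the orthogonal projector onto the range of $AXA$. Since $A$ is a projector, $\langle A,X\rangle=\operatorname{tr}(GAXA)=\langle G,X\rangle$. The matrix $G$ is a sum of at most $k$ terms $uu^\top$, where $u$ is a unit vector whose blocks lie in $\mathcal L$. Applying Proposition 4 to each pair of blocks gives $\|\mathcal P^\perp(uu^\top)\|^2\le\delta$. Hence $\|\mathcal P^\perp G\|^2\le k^2\delta$, and (2) yields

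$$f_b(0)-f_b(X)\le\beta\|\mathcal PG\|^2+\gamma\|\mathcal P^\perp G\|^2\le k(\beta+\gamma k\delta). \tag{5}$$

Second, we bound the gain of the relaxation. Let $\phi_y(e,\sigma)=M^{-1/2}$ if $\sigma$ is the restriction of $y$ to $e$, and zero otherwise. This unit vector lies in $\mathcal L_0\oplus\mathcal L_1$, and its component in $\mathcal L_0$ has squared norm $1/8$. Therefore $\psi_y=\phi_y^{\otimes t}$ satisfies

$$\psi_y^\top P\psi_y=\pi:=\Pr[\operatorname{Bin}(t,1/8)\ge t/16],$$

and $\pi\to1$ as $M\to\infty$. Consider the rank-$k$ matrix

$$X_y=\gamma\,I_k\otimes\big(\tfrac1h\mathbf 1_h\mathbf 1_h^\top\big)\otimes\psi_y\psi_y^\top .$$

Any two lists in the support of $\psi_y$ agree on shared variables. Writing $\mu(b,y)=\sum_{\alpha:\,v_b(\alpha)>\theta t}\psi_y(\alpha)^2$, we obtain

$$f_b(X_y)=\|A\|^2+\gamma k(1-2\pi)+\gamma^2k\Big[\frac1h+\Big(1-\frac1h\Big)\mu(b,y)\Big].$$

Furthermore,

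$$\frac{\nu(b,y)}\theta-\mu(b,y)=\sum_{\alpha\in\mathcal I}\Big(\frac{v_b(\alpha)}{\theta t}-\mathbb 1\{v_b(\alpha)>\theta t\}\Big)\psi_y(\alpha)^2,$$

and both factors in each summand are nonnegative. Lemma 2 therefore applies with $S=|\mathcal I|\le n$ and $\eta=\theta\delta$. Every relaxation of size below $e^{c(\eta)M}-n$ has an instance with

$$f_b(0)-z_{\mathcal K}\ge\gamma k(2\pi-1-2\gamma\delta). \tag{6}$$

For small $\delta$ and large $M$, the ratio of (6) to (5) is at least $\gamma/\beta-\epsilon=1+\gamma-\epsilon$. Finally, $n=kh(8M)^t$, so $M=\Theta((\log n/\log\log n)^2)$. This gives the size bound. ∎

### 3.3. An Exponential Lower Bound at Growing Rank

Theorem 2 concerns the gain ratio only. For the ratio $z^\star/z$, we match Proposition 1 up to a factor that does not depend on $\gamma$.

**Theorem 3.** *There is a universal $c>0$ with the following property. For each $\gamma>0$, there are $c_\gamma>0$ and, for infinitely many $n$, parameters $m,k=\Theta(n)$ and one pattern $\Omega$, such that every semidefinite relaxation of size at most $e^{c_\gamma n}$ satisfies*

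$$z^\star\ge\Big(1+\frac{c\,\gamma^2}{1+\gamma}\Big)z_{\mathcal K}$$

*on some instance with pattern $\Omega$.*

**Remark 2.** Since $\Omega$ is fixed, the theorem also covers relaxations designed for the observation pattern. For large $\gamma$, it forces a relative gap of $1-O(1/\gamma)$.

We use one construction for weak regularization and another for strong regularization. In both, $n,m,k=\Theta(M)$, the instances are indexed by $b\in\mathcal B$, and they share one pattern $\Omega$. The constants $c_1,c_2>0$ are universal, while $c'_\gamma>0$ depends only on $\gamma$. The proofs are in Sections EC.2 and EC.3.

**Proposition 5.** *For $\gamma\ge3$, there is such a family in which every relaxation of size at most $e^{c'_\gamma M}$ has an instance with $z^\star\ge c_1M$ and $z_{\mathcal K}\le54M/\gamma$.*

**Proposition 6.** *For $\gamma>0$, there is such a family in which every relaxation of size at most $e^{c'_\gamma M}$ has an instance with $z_{\mathcal K}\le14M$ and $z^\star-z_{\mathcal K}\ge c_2M\beta\gamma/(2+\gamma)^2$.*

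*Proof of Theorem 3.* We may assume $z_{\mathcal K}>0$ on these instances, since $z^\star>0$. Let $\gamma_0=\max\{3,108/c_1\}$. For $\gamma\ge\gamma_0$, Proposition 5 gives $z^\star/z_{\mathcal K}\ge c_1\gamma/54\ge1+c_1\beta\gamma/108$. For $\gamma<\gamma_0$, Proposition 6 gives $z^\star/z_{\mathcal K}\ge1+c_2\beta\gamma/(14(2+\gamma_0)^2)$. ∎

## 4. Conclusion

For regularized matrix completion, the compact lifted relaxation and all of its projection cuts have the same worst-case relative gap as one SVD. Their empirical success must therefore come from properties of the instances, and a high sampling rate alone does not explain it. Other compact relaxations with data-independent feasible regions cannot improve the worst-case gain ratio. They can improve the worst-case value of $z^\star/z-1$ by at most a universal factor.

Two questions remain open. We do not determine the best constant in Theorem 3, which lies in $(0,1/4]$. Also, the rank grows in Theorem 1, and the exact gap of the projection cuts at a fixed rank is unknown.

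## Supplementary Material

### EC.1. Proof of Proposition 4

We turn $u$ and $u'$ into strategies for a repeated game of small value.

**The game.** Choose a variable uniformly, and then two independent uniform triples $e,e'$ containing it. By regularity, each triple is uniform, and the variable is uniform in $e$ given $e$. Two players receive $e$ and $e'$, and each assigns the variables of their own triple. They win if the first assignment satisfies its equation and the two assignments agree on $e\cap e'$.

Fix deterministic strategies. Define a random $y$ by letting $y_i$ be the second player's value for $i$ on a uniform triple containing $i$. Every $y$ violates at least a third of the equations. On each violated triple, the first player's answer either violates the equation or differs from $y$ in one of three variables. Hence the players lose with probability at least $1/9$.

Raz (1998) shows that if a two-player game has value at most $v<1$, then the probability of winning all of $R$ independent copies decays exponentially in $R$. The rate depends only on $v$ and the number of answers. We may therefore choose $R=R(\delta)$ so that this probability is at most $\delta/3$. Set

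$$s=\lceil3R\sqrt M/\delta\rceil,\qquad t=16Rs,\qquad\theta=\delta/(48R).$$

**Uniform triples.** Normalize $\|u\|=\|u'\|=1$, and draw $\alpha,\alpha'$ independently with probabilities $u(\alpha)^2$ and $u'(\alpha')^2$. We must show that $\Pr[(\alpha,\alpha')\in\mathcal G_b]\le\delta$.

Write $u=\sum_Su_S$ with $u_S\in\mathcal L^S$. For a fixed list of triples $\mathbf e$, the slices $u_S(\mathbf e,\cdot)$ are mutually orthogonal. Hence the triples of $\alpha$ have distribution $\sum_S\|u_S(\mathbf e,\cdot)\|^2$. The summand for $S$ does not depend on the triples at positions in $S$. We can thus couple $\alpha$ with a random set $S$, of size at least $Rs$, so that given $S$ the triples at those positions are independent and uniform.

Do the same independently for $\alpha'$, and condition on both sets. Within each set, designate $R$ disjoint groups of $s$ positions.

**The strategies.** Given $R$ questions, the first player puts the $j$th at a uniform position of the $j$th group. She fills the other designated positions with independent uniform triples. She then draws $\alpha$ from its conditional law given the designated triples, and answers with its assignments at the planted positions. The second player does the same with $\alpha'$.

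Let $\lambda(e,e')=M^2\Pr[e,e']$, where the probability refers to the questions in one copy of the game. Then $0\le\lambda\le M$, and $\lambda$ has mean one in either argument when the other is fixed. For one pair of groups, the density of the planted law relative to the uniform law is

$$s^{-2}\sum_{i,j\in[s]}\lambda(e_i,e'_j).$$

The summands are uncorrelated, so the density has variance at most $M/s^2$. Summing over the $R$ groups, planting changes the law of $(\alpha,\alpha')$ by at most $R\sqrt M/s\le\delta/3$ in total variation.

If the sampled pair lies in $\mathcal G_b$, the players win all copies unless a planted position of $\alpha$ violates its equation. The first player's questions are uniform, so her planted positions are independent of $\alpha$. Therefore the probability that $v_b(\alpha)\le\theta t$ and some planted position is violating is at most $\theta t/s=\delta/3$. Adding the three terms of size $\delta/3$ proves the proposition. ∎

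### EC.2. Proof of Proposition 5

**The instances.** Each variable $i$ has two columns $p_i,p_i'$. Each triple $e=(i_1,i_2,i_3)$ has its own ten columns $q_0,\dots,q_3$ and $s_j,s_j'$ for $j\in[3]$. We identify each column with its unit vector in $\mathbb R^m$, where $m=2N+10M$. Set $D=N+M$ and $k=m-D$.

Write $[a]$ for a fully observed row equal to $a$. Write $[a\mid c]$ for a row equal to $a$ in which only the entry in column $c$ is missing. Each variable contributes the row $[p_i'\mid p_i]$. Each triple contributes $[q_3-b_eq_0]$ and, for $j\in[3]$ and $i=i_j$, the five rows

$$[q_j\mid q_0],\quad[s_j-q_{j-1}-p_i],\quad[q_j+p_i'\mid s_j],\quad[s_j'-q_{j-1}-p_i'],\quad[q_j+p_i\mid s_j'].$$

Thus $n=N+16M$, and $\Omega$ does not depend on $b$.

**The relaxation has small value.** Let $\{w_i\}\cup\{w_e\}$ be a basis of $\mathbb R^D$. Given $y$, define a surjective linear map $K_y:\mathbb R^m\to\mathbb R^D$ by

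$$K_yp_i=w_i,\qquad K_yp_i'=y_iw_i,\qquad K_yq_j=y_{i_1}\cdots y_{i_j}w_e,$$

together with $K_ys_j=K_y(q_{j-1}+p_{i_j})$ and $K_ys'_j=K_y(q_{j-1}+p'_{i_j})$.

Every row $[a\mid c]$ satisfies $K_ya=\pm K_yc$. Fill its missing entry with the sign that puts the row in $\ker K_y$, and replace each $b_e$ by $y_{i_1}y_{i_2}y_{i_3}$. All rows of the resulting matrix $X_y$ lie in $\ker K_y$, so its rank is at most $k$. It has $2N+44M\le50M$ nonzero entries, all equal to $\pm1$. Hence

$$f_b(X_y)=(2N+44M)/\gamma+4M\nu(b,y).$$

Lemma 2 with $S=0$ and $\eta=1/\gamma$ gives an instance with $z_{\mathcal K}\le54M/\gamma$.

**Every instance has a large optimum.** Let $\operatorname{rank}X\le k$, and choose $K\in\mathbb R^{D\times m}$ with $KK^\top=I$ and $XK^\top=0$. For each column $c$, choose a line $\Lambda_c$ through the origin that contains $Kc$. Define the *defect* of $[a]$ as $\|Ka\|^2$, and that of $[a\mid c]$ as $\operatorname{dist}^2(Ka,\Lambda_c)$.

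The contraction $K$ annihilates each row of $X$, so each defect is at most the squared error on the observed entries of that row. The total defect $\mathcal E$ is therefore at most $f_b(X)$. We show that $\mathcal E\ge c_1M$.

Choose signs $y_i$ with $y_i\langle Kp_i,Kp_i'\rangle\ge0$. The *local defect* of a triple is the total defect of its rows and of the rows of its three variables. Its *main vectors* are the ten vectors $Kq_0,\dots,Kq_3$ and $Kp_i,Kp_i'$ for $i\in e$. Let $C=7+3L$.

*Claim.* There is a universal $\tau>0$ with the following property. If $y$ violates $e$ and the local defect is at most $\tau$, then the main vectors have total squared distance at most $1/(2C)$ from some subspace of dimension at most three.

Suppose the claim fails. Each local configuration consists of 16 lines, each carrying a vector of norm at most one, so it embeds isometrically in $\mathbb R^{16}$. By compactness, a sequence of counterexamples with fixed signs converges to a configuration of defect zero whose main vectors span at least four dimensions.

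In this limit, $Kq_j=u_jw$, $Kp_i=v_iw_i$ and $Kp_i'=v_i'w_i$ for unit vectors $w,w_i$, and $y_iv_iv_i'\ge0$. The four unit vectors must be independent, with $u\ne0$ and $(v_i,v_i')\ne0$. For $i=i_j$, the rows involving $s_j$ and $s_j'$ give

$$u_jv_i=u_{j-1}v_i',\qquad u_jv_i'=u_{j-1}v_i .$$

Thus $(u_j-y_iu_{j-1})(v_i+y_iv_i')=0$. The second factor is nonzero, so $u_j=y_iu_{j-1}$. Since $y$ violates $e$, we obtain $u_3=-b_eu_0$. But the row $[q_3-b_eq_0]$ gives $u_3=b_eu_0$. Hence $u=0$, a contradiction that proves the claim.

We may assume $\mathcal E\le\tau M/(6L)$, since otherwise we are done. The local defects sum to at most $L\mathcal E$, so at most $M/6$ of them exceed $\tau$. By Fact 1(a), the claim applies to at least $M/6$ triples. Among these, we can greedily select $T\ge M/(18L)$ pairwise disjoint triples.

Let $\mathcal S\subseteq\mathbb R^D$ be spanned by the $T$ subspaces from the claim, the lines $\Lambda_{q_0}$ of the other triples, and the lines $\Lambda_{p_i}$ of the variables outside the selected triples. Then $\dim\mathcal S\le D-T$. The images of all $p$-, $p'$- and $q$-columns have total squared distance at most $T/(2C)+\mathcal E$ from $\mathcal S$.

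Each $Ks_j$ or $Ks'_j$ is the sum of two such images and a vector whose squared norm is a defect. Each image is used in this way at most $\max\{2,L\}$ times. Since $KK^\top=I$, we conclude that

$$T\le D-\dim\mathcal S=\sum_c\operatorname{dist}^2(Kc,\mathcal S)\le3\mathcal E+C\Big(\frac T{2C}+\mathcal E\Big).$$

Therefore $\mathcal E\ge T/(2C+6)$, which is at least a universal multiple of $M$. ∎

### EC.3. Proof of Proposition 6

**The instances.** Let $d=N+2M\le5M$. Vectors $z\in\mathbb R^d$ have one coordinate for each variable and two coordinates $e^+,e^-$ for each triple. Define $c_e\in\mathbb R^d$ by

$$c_e^\top z=\sum_{i\in e}z_i-z_{e^+}-2z_{e^-}.$$

For $z\in\{\pm1\}^d$, we have $c_e^\top z=0$ exactly when $z_{e^+}$ is the product of the three variables and $z_{e^-}$ is their majority. Thus each $y$ extends uniquely to a sign vector $z(y)$ satisfying all these equations.

Let $u_e$ be the indicator vector of the support of $c_e$, so that $u_e^\top\operatorname{Diag}(z)c_e=c_e^\top z$. Form $U_0$ by appending the rows $u_e^\top$ to $I_d$, and form $V_0$ by appending the rows $c_e^\top$ to $I_d$. Their absolute row and column sums are bounded, so their spectral norms are at most $1/\zeta$ for a universal $\zeta>0$. Append the rows of $(I-\zeta^2U_0^\top U_0)^{1/2}$ to $\zeta U_0$ to obtain a matrix $U_1$ with orthonormal columns. Obtain $V_1$ in the same way.

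Set $U=\operatorname{Diag}(U_1,I_d)$ and $V=\operatorname{Diag}(I_d,V_1)$. Then

$$U\begin{pmatrix}R_1&Z\\Z^\top&R_2\end{pmatrix}V^\top=\begin{pmatrix}U_1R_1&U_1ZV_1^\top\\Z^\top&R_2V_1^\top\end{pmatrix}. \tag{7}$$

The instance has $k=d$ and two groups of rows.

- The first group is $A_1=UV^\top$. We observe the two diagonal blocks of (7). In the upper right block, we observe the positions that hold $\zeta^2Z_{jj'}$ for $j\ne j'$ and those that hold $\zeta^2u_e^\top Zc_e$. All other entries are missing.
- The second group is $A_2=C_bV^\top$, fully observed. Row $e$ of $C_b\in\mathbb R^{M\times2d}$ has a $1$ at coordinate $e^+$ of its first half, $b_e$ at coordinate $e^+$ of its second half, and zeros elsewhere.

Below, $\mathcal P$ refers to the first group. Put $z_0=4d/(2+\gamma)+2M/(1+\gamma)\le12M$.

**The relaxation has value near $z_0$.** For $z\in\{\pm1\}^d$, let $R_z$ be the middle matrix on the left of (7) with $R_1=R_2=0$ and $Z=\operatorname{Diag}(z)$. For $z=z(y)$, we have $\mathcal P(UR_zV^\top)=0$. Let $X_y$ have the row groups

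$$\frac\gamma{2+\gamma}\,U(I+R_z)V^\top\qquad\text{and}\qquad\beta\,C_{b'}V^\top,\quad\text{where } b'_e=z_{e^+}.$$

The rows of $C_{b'}$ are rows of $I+R_z$, so $\operatorname{rank}X_y=d$. The first group contributes $4d/(2+\gamma)$ to the objective. Row $e$ of the second group contributes $2-2\beta$ if $b'_e=b_e$, and $2+2\beta$ otherwise. Hence

$$f_b(X_y)=z_0+4\beta M\nu(b,y). \tag{8}$$

**The optimum exceeds $z_0$.** Let $\operatorname{rank}X\le d$, and choose an orthogonal projector $Q$ of rank $d$ on $\mathbb R^{2d}$ with $XVQ=0$. Put

$$R=I-2Q,\qquad E_1=\|\mathcal P(URV^\top)\|^2,\qquad E_2=\|C_bQ\|^2,\qquad E=E_1+E_2 .$$

The objective is additive over rows, so we may apply Lemma 1 to each group separately. For the first, take $G=UQV^\top$. Then $\langle G,A_1\rangle=\|G\|^2=d$ and $\|\mathcal P^\perp G\|^2=(2d-E_1)/4$. For the second, take $G=C_bQV^\top$. We obtain

$$f_b(X)\ge\frac{2d+2M}{1+\gamma}+\frac{\beta d^2}{d+\gamma(2d-E_1)/4}+\beta E_2\ge z_0+\frac{\beta\gamma}{(2+\gamma)^2}E, \tag{9}$$

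where the last step uses $1/(a-x)\ge1/a+x/a^2$ for $0\le x<a$.

It remains to bound $E$ from below. Partition $R$ as in (7), and choose signs $z_j$ with $z_jZ_{jj}\ge0$. The squared entries of $R_1$, of $R_2$ and of the off-diagonal part of $Z$ sum to at most $\zeta^{-4}E_1$. The rows of $R$ are unit vectors, and $(Z_{jj}-z_j)^2\le1-Z_{jj}^2$. It follows that $\|R-R_z\|^2=O(E)$, with a universal constant.

By the triangle inequality, both of the following quantities are then $O(E)$:

$$\|\mathcal P(UR_zV^\top)\|^2=\zeta^4\sum_e(c_e^\top z)^2,\qquad\big\|\tfrac12C_b(I-R_z)\big\|^2=2\,\big|\{e:z_{e^+}\ne b_e\}\big| .$$

By Fact 1(a), at least $M/3$ triples have $|c_e^\top z|\ge1$ or $z_{e^+}\ne b_e$. Therefore $E\ge2c_2M$ for a universal $c_2>0$.

Finally, apply Lemma 2 to (8) with $S=0$ and $\eta=\min\{1/3,\ c_2\gamma/(4(2+\gamma)^2)\}$. Some instance has $z_{\mathcal K}<z_0+4\beta M\eta\le14M$. On that instance, (9) gives $z^\star-z_{\mathcal K}\ge c_2M\beta\gamma/(2+\gamma)^2$. ∎
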